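# The Optimal Ensemble Size of Pointwise Replicable Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise replicable learner, rerun on fresh data with the same seed, repeats its prediction at each fixed query with probability at least $1-\rho$. Zhang recently obtained the optimal sample complexity with an ensemble of $\Theta(\rho^{-2})$ hypotheses, and showed that one hypothesis suffices in VC dimension one. We determine how far the ensemble can be reduced. Over classes of dual VC dimension at most $d^*$, where $d^*\ge11$, the worst-case number of hypotheses needed is

$$\Theta\!\left(\min\left\{\frac{\sqrt{d^*}}{\rho},\ \frac1{\rho^2}\right\}\right).$$

The upper bound keeps the optimal sample budget, so $O(1/\rho)$ hypotheses suffice for every fixed VC class. The lower bound allows any finite sample budget and any data-dependent rule for combining the votes. It holds at constant accuracy on realizable distributions.

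We also prove a bound that assumes nothing about the form of the output. For a class of VC dimension $d$, the outputs of every learner may have to range over a class of VC dimension $\widetilde\Omega(d/\rho^2)$, for small $\rho$ down to $2^{-d/4}$. At constant accuracy this is tight up to logarithms. Already in VC dimension two, no fixed output class of finite VC dimension works for all parameters.

## 1 Introduction

Averaging many models is the usual way to make a prediction stable. It also makes the predictor larger, since every member of the ensemble must be stored and evaluated. We ask how much of this cost is forced by stability itself.

Hopkins, Impagliazzo, and Ye [HIY26] introduced pointwise replicability, a relaxation of the replicability of [ILPS22]. Zhang [Zha26] proved that on countable domains its agnostic sample complexity is

$$\Theta\big(\alpha^{-2}[d\rho^{-2}+\log(1/\beta)]\big),\tag{1}$$

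where $\alpha$ is the excess risk and $\beta$ is the failure probability. Both general learners average order $\rho^{-2}$ hypotheses. In VC dimension one, Zhang attains (1) with a single hypothesis, and notes that the ordering behind that learner fails in dimension two.

The sample bound cannot be improved, but these results leave the size of the predictor anywhere between $1$ and $\rho^{-2}$. We close this gap in the worst case. The answer is governed by the dual VC dimension $d^*$. The ensemble can be made smaller by more than a constant factor when $d^*\ll\rho^{-2}$, and in general it cannot otherwise.

**Why a lower bound is difficult.** Sampling noise alone does not force a large ensemble. With enough data, a learner for a finite class can estimate every risk and use its seed to select one good hypothesis. A lower bound must defeat every such selection rule, at every sample size. It must also handle aggregation rules that extract more from the votes than their average. Such rules really do help, and our upper bound uses one.

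**Our constructions and technical contributions.** For the upper bound, we treat a query as a concept over the members of the ensemble. A first batch of votes is used to learn this concept. A second batch corrects the resulting estimate of the average vote. With $t$ votes in each batch, the error is $O(\sqrt{d^*}/t)$ rather than $1/\sqrt t$. A mixture of two such estimates preserves the empirical risk exactly, so the number of votes does not depend on $\alpha$.

For the lower bounds, we start with a finite learning problem that has a symmetry group. We spread copies of it along a random path in a layered graph. Each copy has its own coordinates, and the data reveal only how the coordinates of different copies are related. This raises the VC dimension by at most two and the dual dimension by at most three. A Ramsey argument in Hilbert space then shows that independent runs cannot agree on a way to break the symmetry. What remains is a finite problem about symmetric predictors, which we solve in three cases.

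**Relation to earlier work.** We use Zhang's base learner and repair step as stated in Theorem 3.1, and we borrow the cubic potential from the lower bound in [Zha26]. The lower bounds in [HIY26, Zha26] concern the number of examples. We know of no earlier lower bound on the size or capacity of a pointwise replicable predictor.

The closest analogue is in boosting. Alon, Gonen, Hazan, and Moran [AGHM23] showed that rules more complex than majority reduce the number of weak hypotheses from $\gamma^{-2}$ to $\widetilde O(1/\gamma)$ for VC base classes. The idea that such rules help is theirs. In their setting accuracy forces a large ensemble, whereas here one hypothesis is already accurate. Eaton et al. [EGH+26] bound squared disagreement in regression in terms of model size for particular training procedures.

Homogenizing a learner by Ramsey's theorem goes back to the privacy lower bound of Alon, Livni, Malliaris, and Moran [ALMM19]. Our exchange step is a finite form of the stability of Hilbert space [KM81]. Stemmer and Tsfadia [ST26] use hidden chains that reveal only relative shifts to prove privacy lower bounds in VC dimension two. We also use post-stratification [Coc77] and a simple case of the revealment argument of Schramm and Steif [SS10].

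**Reading order.** Section 2 gives the model and the two main theorems. Section 3 builds the small ensemble. Section 4 develops the symmetry reduction, and Section 5 applies it. Section 6 treats small VC dimension. The proofs follow in the appendices.

## 2 Model and optimal size

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have finite VC dimension $d\ge1$. Its dual VC dimension $d^*$ is the largest $n$ for which some $h_1,\dots,h_n\in\mathcal H$ produce all $2^n$ patterns $(h_1(x),\dots,h_n(x))$. It satisfies $d^*<2^{d+1}$ [Ass83].

For a distribution $D$ on $\mathcal X\times\{0,1\}$ and $q:\mathcal X\to[0,1]$, put $R_D(q)=\mathbb E|q(X)-Y|$ and $\mathrm{OPT}=\inf_{h\in\mathcal H}R_D(h)$. A learner maps $m$ independent examples $S$ and an independent seed $\omega$ to a binary function $A(S;\omega)$. The budget $m$ is fixed, and the seed is unrestricted. All maps are measurable. The letters $c,C$ denote positive universal constants, and logarithms are natural unless marked otherwise.

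We call $A$ an *$(\alpha,\beta,\rho)$-learner* if, for every $D$ and every fixed $x$,

$$\mathbb P\{R_D(A(S;\omega))>\mathrm{OPT}+\alpha\}\le\beta,\qquad \mathbb P\{A(S;\omega)(x)\ne A(S';\omega)(x)\}\le\rho.$$

Here $S,S'\sim D^m$ are independent. Throughout, $\alpha,\beta,\rho\in(0,1/10)$.

**Definition 2.1 (Votes).** A learner *uses $T\ge1$ votes* if the following holds for some integer $K$. The seed determines maps $\Phi^\omega_1,\dots,\Phi^\omega_K:\mathcal X\times\{0,1\}^T\to\{0,1\}$. From $(S,\omega)$ the learner selects $a\in[K]$ and $h_1,\dots,h_T\in\mathcal H$ such that

$$A(S;\omega)(x)=\Phi_a^\omega\big(x,h_1(x),\dots,h_T(x)\big)\quad\text{for every }x\text{ absent from }S.$$

A proper learner uses one vote. Taking $K=2^{2^T}$ permits every data-dependent Boolean combination. The definition also permits rounding with a separate seed at each query, arbitrary behavior on the training points, and any finite amount of stored side information.

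**Definition 2.2 (Capacity).** A learner has *capacity at most $V\ge1$* if, for every seed $\omega$, the class $\{A(S;\omega):S\in(\mathcal X\times\{0,1\})^m\}$ has VC dimension at most $V$.

Let $T_{\mathcal H}(\alpha,\beta,\rho)$ and $V_{\mathcal H}(\alpha,\beta,\rho)$ be the least number of votes and the least capacity of an $(\alpha,\beta,\rho)$-learner. Both minima range over all finite sample budgets.

**Theorem 2.3 (Optimal ensemble size).**

(a) Every class $\mathcal H$ has an $(\alpha,\beta,\rho)$-learner that uses at most $C\min\{\sqrt{d^*+1}/\rho,\ \rho^{-2}\}$ votes and at most $C\alpha^{-2}[d\rho^{-2}+\log(1/\beta)]$ examples.

(b) For every integer $d^*\ge11$, there is a countable class $\mathcal H$ of dual VC dimension at most $d^*$ such that, for all $\alpha,\beta,\rho$,

$$T_{\mathcal H}(\alpha,\beta,\rho)\ge c\min\{\sqrt{d^*}/\rho,\ \rho^{-2}\}.$$

This remains true if accuracy and replicability are required only on realizable distributions.

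**Theorem 2.4 (Capacity).**

(a) Every class $\mathcal H$ satisfies $V_{\mathcal H}(\alpha,\beta,\rho)\le C\big(d\rho^{-2}\log(1/\rho)+\alpha^{-2}[d\rho^{-2}+\log(1/\beta)]\big)$.

(b) There is a universal $\rho_0>0$ with the following property. For every sufficiently large $d$, some countable class $\mathcal H$ of VC dimension at most $d$ satisfies

$$V_{\mathcal H}(\alpha,\beta,\rho)\ge\frac{c\,d}{\rho^2\log(1/\rho)}\qquad\text{for all }\alpha,\beta\text{ and all }2^{-d/4}\le\rho\le\rho_0.$$

For fixed $\alpha,\beta$, the two capacity bounds differ by a factor $O(\log^2(1/\rho))$. Thus the factor $\rho^{-2}$ that multiplies $d$ in (1) also multiplies the dimension of the output class. At $\rho=2^{-d/4}$, that dimension is exponential in $d$.

## 3 Constructing the small ensemble

We train Zhang's learner and then replace its average by a function of fewer votes. The replacement must change each prediction with probability $O(\rho)$. It must change the risk by only $O(\alpha)$, even when $\alpha$ is much smaller than $\rho$.

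### 3.1 Start from the phase learner

**Theorem 3.1 ([Zha26], Section 3, Proposition 3.4, and Lemma S4.3).**

(i) Let $\varepsilon,r\in(0,1/4]$ and $N=\lceil r^{-2}\rceil$. There is a learner with budget $(\varepsilon r)^{-2}\le m_0\le Cd(\varepsilon r)^{-2}$ whose output $F$ has excess risk at most $C\varepsilon$ except with probability $Cr$, and has pointwise disagreement at most $Cr$.

Its seed includes independent uniform phases $U_x\in[0,1)$, independent of the rest of the seed. On an event determined by the rest of the seed, it returns a fixed member of $\mathcal H$. Otherwise, on the set $O$ of points absent from its sample,

$$F(x)=\mathbf 1\{(U_x+\tau)\bmod1<p(x)\},\qquad p=\frac1N\sum_{j=1}^Nh_j.\tag{2}$$

The hypotheses $h_j\in\mathcal H$ depend only on the sample. The time $\tau\in[0,1]$ does not depend on $(U_x)_{x\in O}$.

(ii) Suppose a learner has pointwise disagreement below $\rho/2$, and excess risk at most $\alpha/4$ except with probability below $\rho/64$. With $C\alpha^{-2}[d+\log(1/(\beta\rho))]$ further examples, it can be converted into an $(\alpha,\beta,\rho)$-learner that returns either the original output or a member of $\mathcal H$.

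Formula (2) is Zhang's rounding rule at a point where the label histogram is empty. The time $\tau$ uses only the phases of validation points.

### 3.2 Estimate the average from few votes

**Lemma 3.2 (Two-stage estimate).** Let $p=N^{-1}\sum_jh_j$ with $h_j\in\mathcal H$, and let $t\ge2$. There are functions $p_\theta:\mathcal X\to[0,1]$, indexed by $\theta\in[N]^{2t}$, such that $p_\theta(x)$ depends on $x$ only through $h_{\theta_1}(x),\dots,h_{\theta_{2t}}(x)$. For uniform $\theta$ and every $x$,

$$\mathbb E\,p_\theta(x)=p(x),\qquad\mathbb E\,(p_\theta(x)-p(x))^2\le200(d^*+1)/t^2.$$

The estimate is exactly unbiased and always lies in $[0,1]$. Clipping an unbounded estimate would introduce a bias that could exceed $\alpha$.

### 3.3 Balance the risk with two estimates

Put $\eta=\varepsilon r$ and $t=\lceil\sqrt{d^*+1}/r\rceil$. On $v=\lceil\eta^{-2}\rceil$ fresh examples, define

$$\widehat\Lambda(u)=\frac1v\sum_{s=1}^v\mathbf 1\{X_s\in O\}(1-2Y_s)\,u(X_s).$$

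Consider the polytope of probability vectors $\mu$ on $[N]^{2t}$ satisfying $\sum_\theta\mu_\theta\widehat\Lambda(p_\theta-p)=0$. By unbiasedness, it contains the uniform vector. Each of its vertices has at most two nonzero entries.

Write the uniform vector as a convex combination of vertices. Use a fresh part of the seed to draw a vertex $\mu$ from that combination, and set $\widetilde p=\sum_\theta\mu_\theta p_\theta$. This function depends on at most $4t$ votes. Conditional on all the data,

$$\widehat\Lambda(\widetilde p-p)=0,\qquad\mathbb E\,\mu=\text{the uniform vector}.\tag{3}$$

If $N\le4t$, skip this step and take $\widetilde p=p$.

### 3.4 Round and repair

Round $\tau$ and the values of $\widetilde p$ down to multiples of $\eta$, obtaining $\tau'$ and $p'$. Define

$$\widetilde F(x)=\mathbf 1\{(U_x+\tau')\bmod1<p'(x)\}\quad(x\in O),\qquad\widetilde F(x)=F(x)\quad(x\notin O).$$

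If the phase learner returns its fixed hypothesis, keep that output.

**Proposition 3.3 (Compression).** For every $D$ and every fixed $x$,

$$\mathbb P\{\widetilde F(x)\ne F(x)\}\le18r,\qquad\mathbb P\{|R_D(\widetilde F)-R_D(F)|>\varepsilon\}\le3r.$$

Taking $\varepsilon=c\alpha$ and $r=c\rho$, and then applying the repair in Theorem 3.1(ii), gives the learner of Theorem 2.3(a).

## 4 Make symmetry unbreakable

A *base problem* $(Z,\mathcal F,\Gamma,P)$ consists of:

- a finite set $Z$ and a class $\mathcal F\subseteq\{0,1\}^Z$;
- a group $\Gamma$ of permutations of $Z$ such that $f\circ\gamma\in\mathcal F$ for all $f\in\mathcal F$ and $\gamma\in\Gamma$;
- a distribution $P$ on $Z\times\{0,1\}$.

Let $\Gamma_P$ be the subgroup that preserves $P$, and put $\mathrm{OPT}_P=\min_{f\in\mathcal F}R_P(f)$.

### 4.1 Hide the coordinates along a walk

**Lemma 4.1 (Hidden walk).** For every finite group $\Gamma$ and every $L\ge2$, there are disjoint finite sets $\mathcal V_1,\dots,\mathcal V_L$ and a random sequence $\xi=(\xi_i)_{i\le L}$, with $\xi_i=(v_i,\gamma_i)\in\mathcal V_i\times\Gamma$, that has three properties.

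- **(W1)** For each $\gamma\in\Gamma$, the sequence $\gamma\xi=(v_i,\gamma\gamma_i)_i$ has the same law as $\xi$.
- **(W2)** For any $\xi,\xi'$ in the support, $\{i:v_i=v_i'\}$ is an interval, possibly empty, on which $\gamma_i'\gamma_i^{-1}$ is constant.
- **(W3)** For each $i$, a $[0,1]$-valued function of $(\xi_j)_{j\le i}$ and a $[0,1]$-valued function of $(\xi_j)_{j>i}$ have covariance at most $1/L$ in absolute value.

The *lift of length $L$* has domain $(\bigcup_i\mathcal V_i)\times Z$. Write

$$x_i^\xi(z)=(v_i,\gamma_i^{-1}z),\qquad\text{so that}\qquad x_i^{\gamma\xi}(\gamma z)=x_i^\xi(z).\tag{4}$$

For each $\xi$ in the support and each $f\in\mathcal F$, the lift contains the hypothesis that equals $f(z)$ at every $x_i^\xi(z)$ and is zero elsewhere.

The *lift of a countable family* of base problems is the union of their lifts of all lengths, placed on disjoint domains. Each hypothesis is zero outside its own component.

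For a hypothesis $h$ in the lift, call $h\circ x_i^\xi:Z\to\{0,1\}$ its *section at $i$*. Property (W2) gives the fact we use most often:

$$\text{the section of }h\text{ is one fixed member of }\mathcal F\text{ on an interval of }i,\text{ and is zero elsewhere.}\tag{5}$$

**Lemma 4.2 (Dimensions).** If every base class in the family has VC dimension at most $d_0$, the lift has VC dimension at most $d_0+2$. If every base class has dual VC dimension at most $d_0^*$, the lift has dual VC dimension at most $d_0^*+3$. If all base hypotheses are singletons, the lift has VC dimension at most two.

For $I\subseteq[L]$, let $D_{\xi,I}$ be the law of $(x_i^\xi(z),y)$, where $i$ is uniform in $I$ and $(z,y)\sim P$ independently. Its optimal risk is at most $\mathrm{OPT}_P$. It is realizable if $P$ is. By (4), $D_{\gamma\xi,I}=D_{\xi,I}$ for $\gamma\in\Gamma_P$.

### 4.2 Average out the walk

A sample reveals a long stretch of the walk. Nevertheless, for a suitable $I$, the law of any finite summary of the sample hardly depends on the walk.

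**Lemma 4.3 (Averaging).** Given $m,J,n_0$, and $\epsilon>0$, there is $L$ with the following property. Let $\xi$ satisfy (W3), and let $\omega$ be independent of $\xi$. For $b\in[J]$ and $\mathbf i\in[L]^m$, let $G_{b,\mathbf i}\in[0,1]$ be a function of $(\omega,\xi_{i_1},\dots,\xi_{i_m})$. Then some $I\subseteq[L]$ with $|I|\ge n_0$ satisfies

$$\mathbb E\big|\overline G_b-\mathbb E[\overline G_b\mid\omega]\big|\le\epsilon\quad\text{for all }b,\qquad\text{where }\overline G_b=|I|^{-m}\sum_{\mathbf i\in I^m}G_{b,\mathbf i}.$$

### 4.3 Return to the base problem

In the next two statements, $\mathcal H$ is the lift of a family containing $(Z,\mathcal F,\Gamma,P)$, and $A$ is an $(\alpha,\beta,\rho)$-learner for $\mathcal H$. Its guarantees are needed only on the distributions $D_{\xi,I}$.

**Proposition 4.4 (Symmetric votes).** Suppose $\Gamma$ is transitive on $Z$ and $A$ uses $T$ votes. For every $\epsilon>0$, there are a random variable $\Omega$ and a random tuple $(\phi,f_1,\dots,f_T)$, with $\phi:\{0,1\}^T\to\{0,1\}$ and $f_t\in\mathcal F\cup\{0\}$, such that:

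(i) Given $\Omega$, the law of the tuple is unchanged when all the $f_t$ are composed with the same $\gamma\in\Gamma_P$.

(ii) The function $q(z)=\mathbb P\{\phi(f_1(z),\dots,f_T(z))=1\mid\Omega\}$ satisfies

$$2\,\mathbb E[q(z)(1-q(z))]\le\rho+\epsilon\ \text{ for every }z,\qquad\mathbb E R_P(q)\le\mathrm{OPT}_P+\alpha+\beta+\epsilon.$$

Here $\Omega$ plays the role of shared randomness. Given $\Omega$, each run draws its own tuple, and so chooses its own position within each symmetry orbit.

**Proposition 4.5 (Symmetric outputs).** Suppose $A$ has capacity at most $V$. Let $\nu$ be a distribution on $Z$, and let $\gamma,\gamma'$ be independent draws from any fixed distribution on $\Gamma$. There is a $\Gamma_P$-invariant function $g:Z\to[0,1]$ such that

$$R_P(g)\le\mathrm{OPT}_P+\alpha+5\rho,\qquad\mathbb P\big\{\|g\circ\gamma-g\circ\gamma'\|_{L_1(\nu)}\le22\rho\big\}\ge\rho^{4V}.$$

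## 5 Why the votes and the capacity are necessary

To force many votes, we use $k$ pairs of points on a circle. The label says whether the points in each pair coincide or are antipodal. Rotation symmetry prevents two runs from testing the same places on the circles. Consequently $T$ votes resolve each separation only to precision about $k/T$. Averaging over the pairs improves this to $\sqrt k/T$, which must be $O(\rho)$.

Formally, let $Z=(\mathbb Z_{2M}\times\mathbb Z_{2M})^k$ and write $z=((a_l,b_l))_{l\le k}$. Let $s$ be the indicator of $\{0,\dots,M-1\}\subset\mathbb Z_{2M}$. The hypotheses are

$$f_{l,u,u'}(z)=s(a_l+u)\oplus s(b_l+u'),\qquad l\in[k],\ u,u'\in\mathbb Z_{2M}.$$

The group $\Gamma$ is generated by all translations and all permutations of the $k$ pairs. Under $P$, the label $y$ is fair, the $a_l$ are independent and uniform, and $b_l=a_l+yM$. Each $f_{l,0,0}$ has zero risk. Call this base problem $\mathcal C(k,M)$.

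**Theorem 5.1 (Vote lower bound).** Let $\mathcal H$ be the lift of a family containing $\mathcal C(k,M)$ for every $M\ge1$. If $k\le(36\rho)^{-2}$, then $T_{\mathcal H}(\alpha,\beta,\rho)\ge\sqrt k/(72\rho)$.

To force large capacity, we let the label depend on Hamming weight. An invariant predictor is then a function of the weight, and its translates are far apart.

Formally, let $Z=[b]\times\{0,1\}^{8n}$. The hypotheses are $f_{i,a}(l,z)=z_i\oplus a_l$, for $i\in[8n]$ and $a\in\{0,1\}^b$. The group $\Gamma$ is generated by the permutations of the $8n$ coordinates and the maps

$$\gamma_J(l,z)=(l,z\oplus J_l),\qquad J\in(\{0,1\}^{8n})^b.$$

Under $P$, the block $l$ and the label $y$ are independent and uniform. The weight $|z|$ is uniform in $\{n,\dots,2n-1\}$ if $y=0$, and in $\{6n,\dots,7n-1\}$ if $y=1$. Given its weight, $z$ is uniform. Call this base problem $\mathcal Q(b,n)$.

**Theorem 5.2 (Capacity lower bound).** Let $\mathcal H$ be the lift of a family containing $\mathcal Q(b,n)$. If $3\cdot10^5\le n\le(2\cdot10^6\rho)^{-2}$, then

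$$V_{\mathcal H}(\alpha,\beta,\rho)\ge\frac{nb}{800\log(1/\rho)}.$$

We have not optimized the constants.

## 6 Complementary guarantees in terms of VC dimension

In VC dimension one, $T_{\mathcal H}=V_{\mathcal H}=1$ for all parameters [Zha26, Theorem 6.1]. In dimension two, neither quantity is bounded.

**Theorem 6.1 (Dimension two).** There is a countable class of VC dimension two such that, with $\delta=\max\{\alpha,\beta,\rho\}$,

$$T_{\mathcal H}(\alpha,\beta,\rho)\ge\frac c\delta,\qquad V_{\mathcal H}(\alpha,\beta,\rho)\ge\frac c{\delta\log(1/\delta)}.$$

In particular, no output class of finite VC dimension works for all parameters. When $\alpha,\beta\le\rho$, the vote bound matches Theorem 2.3(a). The optimal ensemble size therefore jumps from $1$ to $\Theta(1/\rho)$ between dimensions one and two.

**Corollary 6.2.** For $d\ge10$, the largest value of $T_{\mathcal H}(\alpha,\beta,\rho)$ over classes of VC dimension at most $d$ lies between

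$$c\min\{2^{d/2}/(d\rho),\ \rho^{-2}\}\qquad\text{and}\qquad C\min\{2^{d/2}/\rho,\ \rho^{-2}\}.$$

## 7 Conclusion

The optimal sample budget is compatible with an ensemble of size $O(\min\{\sqrt{d^*+1}/\rho,\rho^{-2}\})$. In the worst case, no amount of extra data permits a smaller one. Changing the representation does not remove the cost of stability, because the output class may need dimension $\widetilde\Omega(d/\rho^2)$.

Our upper bound concerns the returned predictor. Training still fits order $\rho^{-2}$ hypotheses, and we make no claim about running time. The logarithmic gap in Theorem 2.4 remains open.

## Appendix A. Proof roadmap

Appendix B proves the upper bounds and is independent of the rest. Appendix C constructs the walk and proves the dimension and averaging lemmas. Appendix D derives the two reductions. Appendix E solves the three base problems, and Appendix F assembles the main lower bounds.

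## Appendix B. The small ensemble

### B.1 Proof of Lemma 3.2

Fix $x$ and write $a(j)=h_j(x)$. As $x$ varies, these functions form a class on $[N]$ of VC dimension at most $d^*$.

We use the one-inclusion predictor [HLW94]. For a class of VC dimension $d^*$, it maps $t$ independent examples labeled by a member of the class to a predictor of expected error at most $2d^*/t$. Apply it to the first $t$ indices in $\theta$ and their votes. This gives $\widehat a:[N]\to\{0,1\}$. For uniform $j\in[N]$, put

$$\pi=\mathbb P_j\{\widehat a(j)=1\},\qquad e=\mathbb P_j\{\widehat a(j)\ne a(j)\},\qquad\text{so that }\mathbb E e\le2d^*/t.$$

Now condition on the first batch. Split the second batch into two strata according to the value of $\widehat a$. Let $B\sim\mathrm{Bin}(t,\pi)$ be the size of stratum $1$, and let $\bar a_1,\bar a_0$ be the average votes in the strata. Define

$$W=\begin{cases}B/t,&B\in\{0,t\},\\ w:=\mathbb E[B/t\mid0<B<t],&\text{otherwise},\end{cases}\qquad p_\theta(x)=W\bar a_1+(1-W)\bar a_0.$$

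An empty stratum has weight zero. The estimate lies in $[0,1]$ and depends on $x$ only through the $2t$ votes. Since $\mathbb EW=\pi$, it is unbiased.

If $\pi\in\{0,1\}$, its variance is at most $e/t$. Otherwise, let $\sigma_i^2$ be the variance of $a(j)$ given $\widehat a(j)=i$. Then $\pi\sigma_1^2+(1-\pi)\sigma_0^2\le e$. Conditioning on the stratum memberships gives

$$\operatorname{Var}p_\theta(x)\le\operatorname{Var}W+\sigma_1^2\,\mathbb E\Big[\frac{W^2}B;B>0\Big]+\sigma_0^2\,\mathbb E\Big[\frac{(1-W)^2}{t-B};B<t\Big].\tag{6}$$

By symmetry, assume $\pi\le1/2$. Put $\kappa=\mathbb P\{0<B<t\}$. Then

$$\kappa\ge\tfrac12\big(1-(1-\pi)^{t-1}\big)\ge\tfrac16\min\{1,\pi t\},\qquad\kappa(w-\pi)=\pi(1-\pi)^t-(1-\pi)\pi^t\in[0,\pi e^{-\pi t}].$$

Hence $0\le w-\pi\le6/t$, and

$$\operatorname{Var}W\le\pi^2e^{-\pi t}+2^{-t}+36/t^2\le39/t^2.$$

The binomial bound $\mathbb E[1/(B+1)]\le1/(\pi t)$ gives $\mathbb E[1/B;B>0]\le\min\{\pi t,2/(\pi t)\}$. So the first expectation in (6) is at most

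$$(\pi+6/t)^2\min\{\pi t,2/(\pi t)\}+\pi^t/t\le99\pi/t.$$

The second is at most $2/((1-\pi)t)\le8(1-\pi)/t$. Thus (6) is at most $39/t^2+99e/t$. Averaging over the first batch proves the lemma. ∎

### B.2 Proof of Proposition 3.3

We may assume that the phase learner does not return its fixed hypothesis. Condition on the data, the vertex $\mu$, and all of the seed except $(U_x)_{x\in O}$. These phases remain independent and uniform, while $\tau,\tau',p,p'$ are fixed.

At $x\in O$, the rules $F$ and $\widetilde F$ are indicators of two arcs. They differ with conditional probability at most $|\widetilde p(x)-p(x)|+3\eta$. By convexity, (3), and Lemma 3.2,

$$\mathbb E|\widetilde p(x)-p(x)|\le\sqrt{200(d^*+1)}/t\le15r.$$

This proves the first claim.

For the second, put $\Lambda(u)=\sum_{x\in O}[D(x,0)-D(x,1)]\,u(x)$. Then $R_D(\widetilde F)-R_D(F)=\Lambda(\widetilde F-F)$. Under the same conditioning, this has mean $\Lambda(p'-p)$ and variance at most $\sum_{x\in O}w_x^2$, where $w_x$ is the marginal mass of $x$. Moreover,

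$$\mathbb E\sum_{x\in O}w_x^2=\sum_xw_x^2(1-w_x)^{m_0}\le1/m_0\le\eta^2.$$

Rounding contributes $|\Lambda(p'-\widetilde p)|\le\eta$. Using both parts of (3),

$$\mathbb E|\Lambda(\widetilde p-p)|=\mathbb E|(\Lambda-\widehat\Lambda)(\widetilde p-p)|\le\mathbb E|(\Lambda-\widehat\Lambda)(p_\theta-p)|\le v^{-1/2}\le\eta.$$

In the third expression, $\theta$ is uniform and independent of the fresh examples. Altogether, $\mathbb E|R_D(\widetilde F)-R_D(F)|\le3\eta$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorems 2.3(a) and 2.4(a)

Apply Proposition 3.3 to each of two runs. Together with Theorem 3.1(i), it shows that $\widetilde F$ has disagreement at most $Cr$, and excess risk at most $C\varepsilon$ except with probability $Cr$. For $\varepsilon=c\alpha$ and $r=c\rho$, Theorem 3.1(ii) applies. The total budget has order (1).

Away from the sample, the output is either one hypothesis or a function of $U_x$ and $T=\min\{N,4t\}$ votes. That function is specified by $\tau'$ and by a table from $\{0,1\}^T$ to the multiples of $\eta$ in $[0,1]$. There are finitely many such specifications, so Definition 2.1 holds. This proves Theorem 2.3(a).

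For capacity, use the uncompressed learner with repair, and let $m$ be its budget. Fix the seed and $n\ge\max\{d,m\}$ points. By the Sauer–Shelah lemma, $p$ has at most $(en/d)^{dN}$ restrictions to these points. For each restriction, varying $\tau$ in (2) gives at most $4n+1$ patterns. Proper outputs are included by taking all $h_j$ equal.

The output differs from one of these patterns on at most $m$ points. Shattering therefore requires

$$2^n\le(4n+1)(en/d)^{dN}(en/m)^m,$$

which implies $n\le C(dN\log N+m)$. ∎

## Appendix C. The hidden walk

### C.1 Proof of Lemma 4.1

Put $\zeta=1/(3L^2)$ and $\Delta=\lceil|\Gamma|/\zeta^2\rceil$. Take $L$ layers $\mathcal V_i$ of a large size $w$. Give each vertex outside the last layer $\Delta$ outgoing edges. Every edge $e$ independently receives a uniform head in the next layer and a uniform label $\gamma_e\in\Gamma$.

One step from $(v,\gamma)$ chooses a uniform edge $e$ out of $v$ and moves to $(\mathrm{head}(e),\gamma\gamma_e)$. Let $\upsilon_i$ be uniform on $\mathcal V_i\times\Gamma$. We require two properties of the graph.

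First, for all $i<L$, all $E\subseteq\mathcal V_i\times\Gamma$, and all $E'\subseteq\mathcal V_{i+1}\times\Gamma$, a step started from $\upsilon_i$ should satisfy

$$\big|\mathbb P\{\text{start}\in E,\ \text{end}\in E'\}-\upsilon_i(E)\upsilon_{i+1}(E')\big|\le\zeta.\tag{7}$$

As a function of the graph, this probability is an average of $w\Delta$ independent $[0,1]$-valued variables, one for each edge. Its mean is $\upsilon_i(E)\upsilon_{i+1}(E')$. By Hoeffding's inequality and a union bound, (7) fails somewhere with probability at most $2L(4/e^2)^{w|\Gamma|}$.

Second, call $v\in\mathcal V_1$ *good* if distinct directed paths from $v$ always have distinct endpoints. Exploring from $v$ exposes at most $L\Delta^L$ edges. Thus $v$ fails to be good with probability at most $(L\Delta^L)^2/w$. For large $w$, we can fix a graph that satisfies (7) and in which at least a $1-\zeta$ fraction of $\mathcal V_1$ is good.

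Start the walk at a uniform good vertex, with $\gamma_1$ uniform and independent. Left multiplication commutes with the steps, which gives (W1).

If two walks meet in two layers, they use the same edges between those layers. Otherwise the first walk's starting vertex would not be good. Along a common edge, $\gamma_i'\gamma_i^{-1}$ does not change. This gives (W2).

By (7) and induction, the law of $\xi_i$ is within $i\zeta$ of $\upsilon_i$ in total variation. For (W3), the Markov property lets us replace the two functions by their conditional expectations $f(\xi_i)$ and $g(\xi_{i+1})$. Inequality (7) extends by convexity to $[0,1]$-valued functions. Hence $\mathbb E[fg]$, $\mathbb Ef$, and $\mathbb Eg$ are each within $L\zeta$ of $\upsilon_i(f)\upsilon_{i+1}(g)$, $\upsilon_i(f)$, and $\upsilon_{i+1}(g)$, respectively. The covariance is at most $3L\zeta=1/L$ in absolute value. ∎

### C.2 Proof of Lemma 4.2

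Suppose $n\ge3$ points are shattered. Some hypothesis labels them all $1$. They can therefore be written as $x^\xi_{i_1}(z_1),\dots,x^\xi_{i_n}(z_n)$ for a single $\xi$, with $i_1\le\dots\le i_n$.

By (5), a hypothesis that labels the first and last points $1$ has the same section at all these indices. Thus $\mathcal F$ shatters $z_2,\dots,z_{n-1}$, and $n\le d_0+2$. For singletons, the all-ones pattern forces all the $z_j$ to coincide. The middle points then cannot receive label $0$ while the ends receive label $1$, so no three points are shattered.

Next suppose $h_1,\dots,h_n$ produce all $2^n$ patterns. Let $\xi$ be the walk defining $h_1$, and let $I_t$ be the interval of $h_t$ in (5). These intervals have a common index, because the all-ones pattern occurs. Two of them, say $I_t$ and $I_{t'}$, have the same intersection as the whole family.

Every point where $h_1=h_t=h_{t'}=1$ is of the form $x_i^\xi(z)$ with $i$ in that intersection. The sections of the other hypotheses there, of which there are at least $n-3$, must produce all patterns on $Z$. Hence $n\le d_0^*+3$. ∎

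### C.3 Proof of Lemma 4.3

Fix a small $\zeta>0$, and take $n\ge n_0$ with $\log n\ge1+1/\zeta$. In the Hilbert space $L_2(\omega,\xi)$, put

$$u_{b,\mathbf i}=G_{b,\mathbf i}-\mathbb E[G_{b,\mathbf i}\mid\omega].$$

These vectors have norm at most $1/2$.

A pair $(\mathbf i,\mathbf j)$ with $2m$ distinct entries has one of $(2m)!$ order types. Color each $2m$-element subset of $[L]$ by the numbers $\langle u_{b,\mathbf i},u_{b,\mathbf j}\rangle$, rounded to multiples of $\zeta$, for all $b$ and all order types on that subset. The number of colors depends only on $m,J,\zeta$.

By Ramsey's theorem, a sufficiently large $L\ge1/\zeta$ guarantees a monochromatic set $I$ of size $n+2m$. Fix $b$ and suppress it. For each order type $\sigma$, there is a number $c_\sigma$ such that $|\langle u_{\mathbf i},u_{\mathbf j}\rangle-c_\sigma|\le\zeta$ for all pairs of type $\sigma$ in $I$.

*Step 1: exchange two neighbors.* Suppose $\sigma$ and $\sigma'$ differ by exchanging an entry of $\mathbf i$ with an entry of $\mathbf j$ that is adjacent to it in the order. Place the entries below this pair at the bottom of $I$, and those above it at the top. At least $n$ elements $e_1<\dots<e_n$ remain between them.

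Let $a_s$ be $u_{\mathbf i}$ with its free entry at $e_s$. Let $a'_t$ be $u_{\mathbf j}$ with its free entry at $e_t$. After naming the types appropriately, $\langle a_s,a_t'\rangle$ is within $\zeta$ of $c_\sigma$ for $s<t$, and within $\zeta$ of $c_{\sigma'}$ for $s>t$.

Hilbert's inequality [HLP52] says that the matrix with zero diagonal and entries $1/(t-s)$ has operator norm at most $\pi$. Applying it coordinatewise in an orthonormal basis gives

$$\big(|c_\sigma-c_{\sigma'}|-2\zeta\big)\sum_{s<t}\frac1{t-s}\le\Big|\sum_{s\ne t}\frac{\langle a_s,a_t'\rangle}{t-s}\Big|\le\frac{\pi n}4.$$

Since $\sum_{s<t}1/(t-s)\ge n(\log n-1)$, we obtain $|c_\sigma-c_{\sigma'}|\le3\zeta$.

*Step 2: separate the tuples.* At most $m^2$ exchanges move all of $\mathbf i$ before all of $\mathbf j$. For the resulting type, (W3), applied conditionally on $\omega$, gives $|c_\sigma|\le\zeta+1/L\le2\zeta$. Therefore $|\langle u_{\mathbf i},u_{\mathbf j}\rangle|\le6m^2\zeta$ whenever the $2m$ entries are distinct elements of $I$.

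Independent uniform entries have a repetition with probability at most $2m^2/n$. Consequently,

$$\big\|\overline G_b-\mathbb E[\overline G_b\mid\omega]\big\|_2^2\le6m^2\zeta+m^2/n.$$

This is at most $\epsilon^2$ for small enough $\zeta$. ∎

## Appendix D. The two reductions

### D.1 Proof of Proposition 4.4

It suffices to prove the statement with a constant multiple of $\epsilon$.

*Step 1: choose the parameters.* Let $u_1,\dots,u_m$ be independent uniforms on $(0,1]$, with order statistics $u_{(s)}$. Put $\Delta_m=\max_s|u_{(s)}-s/m|$. Then $\mathbb E\Delta_m\to0$ as $m\to\infty$. By letting $A$ ignore extra examples, assume

$$4T(\mathbb E\Delta_m+1/m)\le\epsilon.$$

Consider a sample $(x_{i_s}^\xi(z_s),y_s)_{s\le m}$, with the $(z_s,y_s)$ drawn independently from $P$. For $\kappa\in[m]$, let $i_{(\kappa)}$ be its $\kappa$th smallest index. Summarize the run by

$$\Sigma_\kappa=\big(a,\ h_1\circ x^\xi_{i_{(\kappa)}},\dots,h_T\circ x^\xi_{i_{(\kappa)}}\big)\in[K]\times(\mathcal F\cup\{0\})^T.$$

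The number of possible summaries does not depend on $L$. For fixed indices, the conditional probability of each summary is a function of $(\omega,\xi_{i_1},\dots,\xi_{i_m})$.

Apply Lemma 4.3 to all these probabilities, with a sufficiently small tolerance. We obtain $L$ and $I$, with $|I|\ge m/\epsilon$, for which the following holds. Let $S\sim D_{\xi,I}^m$. Let $\mu_{\omega,\xi,\kappa}$ be the law of $\Sigma_\kappa$ given $(\omega,\xi)$, and let $\mu_{\omega,\kappa}$ be its law given $\omega$ alone. Then

$$\mathbb E\,\mathrm{TV}(\mu_{\omega,\xi,\kappa},\mu_{\omega,\kappa})\le\epsilon\qquad\text{for every }\kappa.\tag{8}$$

For $\gamma\in\Gamma_P$, replace $\xi$ by $\gamma\xi$ and each $z_s$ by $\gamma z_s$. This preserves their joint law. By (4), it leaves $S$ unchanged and composes every section with $\gamma^{-1}$. Thus $\mu_{\omega,\kappa}$ is invariant under $\Gamma_P$.

*Step 2: choose the query.* Realize $i_s$ as the $\lceil|I|u_s\rceil$th element of $I$. Draw one more independent uniform $u$. Let $j$ be the $\lceil|I|u\rceil$th element of $I$, and put $\kappa=\lceil mu\rceil$. For a fixed $z\in Z$, query $x=x_j^\xi(z)$.

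The query occurs in $S$ with probability at most $m/|I|\le\epsilon$. By (5), the $T$ sections at $j$, viewed as functions of $u$, have at most $2T$ breakpoints. These breakpoints do not depend on $u$. Also $|u-u_{(\kappa)}|\le\Delta_m+1/m$. Hence the sections at $j$ and at $i_{(\kappa)}$ agree except with probability $\epsilon$.

Writing $\Sigma_\kappa=(a,f_1,\dots,f_T)$, we conclude that, except with probability $2\epsilon$,

$$A(S;\omega)(x)=\Phi_a^\omega\big(x,f_1(z),\dots,f_T(z)\big).\tag{9}$$

*Step 3: forget the walk.* Put $\Omega=(\omega,\kappa,x)$. By (W1), $\gamma_j$ is uniform and independent of $(\omega,u,v_j)$. Transitivity then makes $\gamma_j^{-1}z$ uniform on $Z$ and independent of these variables. So the law of $\Omega$ does not depend on $z$.

Given $\Omega$, draw $(a,f_1,\dots,f_T)$ from $\mu_{\omega,\kappa}$ and set $\phi=\Phi_a^\omega(x,\cdot)$. This tuple satisfies (i).

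Given $(\omega,\xi,u)$, two actual runs have independent summaries with law $\mu_{\omega,\xi,\kappa}$. By (8) and (9), their predictions can be coupled to those of two conditionally independent tuples, with error at most $3\epsilon$ per run.

The distribution $D_{\xi,I}$ and the query $x$ are independent of $\omega$. Replicability therefore gives $2\mathbb E[q(z)(1-q(z))]\le\rho+6\epsilon$. Finally, the expected risk of $A$ is at most $\mathrm{OPT}_P+\alpha+\beta$. Averaging the coupling over $(z,y)\sim P$ gives the risk bound in (ii). ∎

### D.2 Proof of Proposition 4.5

For a function $f$ on the lift, define its average along the walk by

$$\bar f^{\,\xi}(z)=\frac1{|I|}\sum_{j\in I}f(x_j^\xi(z)).$$

Let $f=A(S;\omega)$ with $S\sim D_{\xi,I}^m$. Replicability and Jensen's inequality give

$$\mathbb E\big|\bar f^{\,\xi}(z)-\mathbb E[\bar f^{\,\xi}(z)\mid\omega,\xi]\big|\le\rho.$$

The conditional expectation is an average over $m+1$ indices: the $m$ sample indices and $j$. Apply Lemma 4.3 with one family of functions for each $z\in Z$ and with $\epsilon=\rho/4$. For the resulting $L$ and $I$,

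$$\mathbb E\big|\bar f^{\,\xi}(z)-g_\omega(z)\big|\le5\rho/4\quad\text{for every }z,\qquad\text{where }g_\omega(z)=\mathbb E[\bar f^{\,\xi}(z)\mid\omega].\tag{10}$$

By (W1) and (4), $g_\omega$ is $\Gamma_P$-invariant.

For each $\gamma\in\Gamma$, let $f_\gamma$ be the output on a sample from $D_{\gamma\xi,I}$, with the same seed. We have $\bar f_\gamma^{\,\xi}(z)=\bar f_\gamma^{\,\gamma\xi}(\gamma z)$, and $\gamma\xi$ has the law of $\xi$. Thus (10) gives $\mathbb E|\bar f_\gamma^{\,\xi}(z)-g_\omega(\gamma z)|\le5\rho/4$.

Note that $R_P(\bar f^{\,\xi})=R_{D_{\xi,I}}(f)$. By accuracy and Markov's inequality, the following hold together with probability at least $1-\beta-\frac14-\frac14>0$:

$$R_P(\bar f^{\,\xi})\le\mathrm{OPT}_P+\alpha,\qquad\|\bar f^{\,\xi}-g_\omega\|_{L_1(P)}\le5\rho,\qquad\mathbb E_\gamma\|\bar f_\gamma^{\,\xi}-g_\omega\circ\gamma\|_{L_1(\nu)}\le5\rho.$$

Fix such a realization and put $g=g_\omega$. The first two inequalities give the risk bound. By the third, a set of $\gamma$ of probability at least $1/2$ has $\|\bar f_\gamma^{\,\xi}-g\circ\gamma\|_{L_1(\nu)}\le10\rho$.

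All the $f_\gamma$ lie in one class of VC dimension at most $V$. Under any probability measure, such a class has an $L_1$ cover of radius $\rho$ and size at most $\mathcal N=e(V+1)(2e/\rho)^V$ [Hau95]. Use the law of $x_j^\xi(z)$, with $j$ uniform in $I$ and $z\sim\nu$. Averaging along the walk does not increase distances.

Thus, with probability at least $1/2$, the function $g\circ\gamma$ lies in one of $\mathcal N$ fixed balls of radius $11\rho$. By Cauchy–Schwarz, two independent draws lie in a common ball with probability at least $1/(4\mathcal N)$. For $\rho<1/10$ and $V\ge1$, this is at least $\rho^{4V}$. ∎

## Appendix E. Lower bounds for the three base problems

### E.1 Proof of Theorem 5.1

Suppose a learner uses $T$ votes. Put $M=\lceil2T/k\rceil$ and apply Proposition 4.4 to $\mathcal C(k,M)$. The group $\Gamma_P$ contains the subgroup $\Gamma_0$ generated by permutations of the pairs and by translations that add the same amount to $a_l$ and $b_l$.

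For $0\le j<M$ and $e\in\{0,1\}^k$, put $z_j(e)=((0,j+e_l))_{l\le k}$. Let the $e_l$ be independent bits of mean $t\in(0,1)$, and define

$$g_j(t)=\mathbb E_e\,q(z_j(e)).$$

This is a polynomial in $t$ whose coefficients depend on $\Omega$.

*Step 1: each bit is often unread.* Fix $\Omega$ and $j$. The vote $f_{l,u,u'}(z_j(e))$ depends only on $e_l$, and does so only if $s(j+u')\ne s(j+1+u')$. Let $Q\subseteq[k]$ be the set of bits on which some vote depends.

Composing the tuple with a uniform element of $\Gamma_0$ preserves its law. It also makes $(l,u')$ uniform for each nonzero vote. The function $s$ changes at two of the $2M$ steps around the circle. Hence, for every $l$,

$$\mathbb P\{l\in Q\mid\Omega\}\le\frac T{kM}\le\frac12.$$

Let $G(e)=\phi(f_1(z_j(e)),\dots,f_T(z_j(e)))$, and expand $G$ in the orthonormal product basis for the law of $e$. The coefficient $\widehat G(U)$ vanishes unless $U\subseteq Q$. For nonempty $U$, Cauchy–Schwarz over the random tuple gives

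$$\big(\mathbb E[\widehat G(U)\mid\Omega]\big)^2\le\tfrac12\,\mathbb E[\widehat G(U)^2\mid\Omega].$$

Summing over nonempty $U$ yields

$$\operatorname{Var}_eq(z_j(e))\le\tfrac12\,\mathbb E[\operatorname{Var}_eG\mid\Omega]\le\tfrac12g_j(t)(1-g_j(t)).$$

Since $\mathbb E_e[q(1-q)]=g_j(1-g_j)-\operatorname{Var}_eq$, Proposition 4.4(ii) implies

$$\mathbb E\big[g_j(t)(1-g_j(t))\big]\le\rho+\epsilon.\tag{11}$$

*Step 2: integrate a potential.* The derivative $g_j'(t)$ is the covariance of $q(z_j(e))$ with $\sum_l(e_l-t)/(t(1-t))$. Therefore $|g_j'(t)|\le\frac12\sqrt{k/(t(1-t))}$.

Following [Zha26], use $\Psi(u)=3u^2-2u^3$, for which $\Psi'(u)=6u(1-u)$. By (11),

$$\mathbb E|\Psi(g_j(1))-\Psi(g_j(0))|\le3\sqrt k(\rho+\epsilon)\int_0^1\frac{dt}{\sqrt{t(1-t)}}=3\pi\sqrt k(\rho+\epsilon).\tag{12}$$

The endpoints match: $g_j(1)=g_{j+1}(0)$.

By $\Gamma_0$-invariance, $q$ equals $q_0=g_0(0)$ on all examples with label $0$, and equals $q_1=g_{M-1}(1)$ on all examples with label $1$. Accuracy gives $\frac12\mathbb E[q_0+1-q_1]\le\frac15+\epsilon$. On $[0,1]$ we have $\Psi(u)\le9u/8$ and $\Psi(1-u)=1-\Psi(u)$. Hence

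$$\mathbb E[\Psi(q_1)-\Psi(q_0)]\ge\tfrac{11}{20}-\tfrac94\epsilon.$$

Sum (12) over $j$ and let $\epsilon\to0$. We obtain $M>1/(18\rho\sqrt k)\ge2$. Thus $2T/k>M-1\ge M/2$, and $T>\sqrt k/(72\rho)$. ∎

### E.2 Proof of Theorem 5.2

The hypothesis $f_{1,0}$ has risk at most $1/4$ under $P$. The assumption on $n$ implies $\rho<1/100$.

Apply Proposition 4.5 with the following choices. The random group element is $\gamma_J$, where the $J_l$ are independent and uniform on $\{0,1\}^n\times\{0\}^{7n}$. Under $\nu$, the block $l$ is uniform and $z=(z',1^s0^{7n-s})$. Here $z'$ is uniform on $\{0,1\}^n$, the integer $s$ is uniform on $\{0,\dots,7n-1\}$, and the three choices are independent.

The resulting $g$ is invariant under coordinate permutations, so $g(l,z)=\psi_l(|z|)$. Its risk is at most $2/5$. Put

$$B_l(u)=\sum_{j=u}^{u+n-1}\psi_l(j),\qquad a_l=\frac{B_l(6n)-B_l(n)}n\le1.$$

Since $R_P(g)=\frac12-\frac1{2b}\sum_la_l$, the average of the $a_l$ is at least $1/5$. Thus at least $b/10$ blocks have $a_l\ge1/10$. Call these blocks *active*.

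*Step 1: an active block responds to small shifts.* For an integer $1\le\Delta\le n/20$, put

$$\Sigma_\Delta=\sum_{j=n}^{7n-1}|\psi_l(j+\Delta)-\psi_l(j)|.$$

For $n\le u\le6n$, we have $|B_l(u+\Delta)-B_l(u)|\le\Sigma_\Delta$ and $|B_l(u+1)-B_l(u)|\le1$. Go from $n$ to $6n$ using at most $5n/\Delta$ steps of length $\Delta$ and fewer than $\Delta$ unit steps. This gives $n/10\le5n\Sigma_\Delta/\Delta+n/20$, so

$$\Sigma_\Delta\ge\Delta/100.\tag{13}$$

*Step 2: distant translates differ.* Suppose $l$ is active and $J_l,J_l'$ differ in $\ell\ge n/4$ coordinates. Let $r,r'\in[0,n]$ be the distances from $z'$ to their first $n$ coordinates, and put $\Delta=|r-r'|$. The two translates of $g$ take the values $\psi_l(s+r)$ and $\psi_l(s+r')$.

As $s$ varies, $s+\min\{r,r'\}$ covers $\{n,\dots,7n-1\}$. If $\Delta\le n/20$, then (13) shows that the average absolute difference over $s$ is at least $\Delta/(700n)$.

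The variable $r-r'$ is a sum of $\ell$ independent fair signs. Its second and fourth moments give $\mathbb E\Delta\ge\sqrt{\ell/3}\ge\sqrt{n/12}$. Also $\mathbb E[\Delta;\Delta>n/20]\le20\,\mathbb E\Delta^2/n\le20$. For $n\ge3\cdot10^5$, it follows that $\mathbb E[\Delta;\Delta\le n/20]\ge\sqrt n/4$. Conditional on this block, the $L_1$ distance is therefore at least $1/(2800\sqrt n)$.

*Step 3: combine the blocks.* Let $b'\ge b/10$ be the number of active blocks. Independently in each block, $J_l$ and $J_l'$ differ in fewer than $n/4$ coordinates with probability at most $e^{-n/8}$. The probability that this happens in at least half of the active blocks is at most $2^{b'}e^{-nb'/16}\le e^{-nb/200}$. Outside that event,

$$\|g\circ\gamma_J-g\circ\gamma_{J'}\|_{L_1(\nu)}\ge\frac1{56000\sqrt n}>22\rho.$$

Proposition 4.5 now gives $\rho^{4V}\le e^{-nb/200}$, which is the claimed bound. ∎

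### E.3 Proof of Theorem 6.1

For $n\ge1$, take $Z=[2n]$, the class of singletons, and the full symmetric group. Under $P$, let $z$ be uniform and let $y=\mathbf 1\{z\le n\}$. Then $\mathrm{OPT}_P=\frac12-\frac1{2n}$. A $\Gamma_P$-invariant function has a value $a$ on the first half of $Z$ and a value $b$ on the second. Its risk is $\frac12-\frac12(a-b)$.

Let $\mathcal H$ be the lift of all these problems. By Lemma 4.2, its VC dimension is at most two. Both bounds are trivial if $\delta>1/200$. Otherwise put $n=\lfloor1/(200\delta)\rfloor$, and regard the learner as a $(\delta,\delta,\delta)$-learner.

*Votes.* Suppose $T\le n/4$. Let $a,b$ be the two values of $q$ in Proposition 4.4. By invariance, each vote is $1$ at a given point with conditional probability at most $1/n$. Thus $|a-b|\le2T/n\le1/2$. For all $a,b\in[0,1]$,

$$a(1-a)+b(1-b)\ge|a-b|(1-|a-b|).$$

Replicability therefore gives $\mathbb E|a-b|\le2(\delta+\epsilon)$. Accuracy gives $\mathbb E(a-b)\ge1/n-4\delta-2\epsilon$. For small $\epsilon$, these contradict $1/n\ge200\delta$. Hence $T>n/4$.

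*Capacity.* Apply Proposition 4.5 with uniform $\nu$ and uniform $\gamma$. The two values of $g$ satisfy $a-b\ge1/n-12\delta\ge188\delta$. For independent uniform $n$-element sets $E,E'\subseteq[2n]$, the distance between the corresponding translates of $g$ is $(a-b)|E\triangle E'|/(2n)$.

This distance is at most $22\delta$ only if $|E\cap E'|\ge7n/8$. By Hoeffding's inequality for sampling without replacement, that event has probability at most $e^{-n/4}$. Thus $V\ge n/(16\log(1/\delta))$.

Finally, the VC dimension is exactly two, because every class of smaller dimension has a proper learner [Zha26]. ∎

## Appendix F. Completion of the main theorems

**Dimensions of $\mathcal C(k,M)$.** Consider $n$ hypotheses that read the same pair $l$. As $a_l$ moves around the circle, their first square waves produce at most $2n$ patterns. The same holds for their second square waves as $b_l$ moves. The hypotheses therefore produce at most $4n^2$ patterns, which is less than $2^n$ for $n=9$. The dual VC dimension is at most $8k$.

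The same count, with $u$ and $u'$ varying instead, shows that the class has at most $4kn^2$ restrictions to any $n$ points.

**Proof of Theorem 2.3(b).** Put $k_0=\lfloor(d^*-3)/8\rfloor$. Lift the family of all $\mathcal C(k,M)$ with $k\le k_0$ and $M\ge1$. By Lemma 4.2, the dual VC dimension is at most $d^*$.

For $\rho\le1/36$, apply Theorem 5.1 with $k=\min\{k_0,\lfloor(36\rho)^{-2}\rfloor\}$. For larger $\rho$, the claim follows from $T\ge1$. Every distribution used in the argument is realizable. ∎

**Proof of Corollary 6.2.** Use the same construction with $k_0=\lfloor2^{d-3}/d^2\rfloor\ge1$. Since $4k_0(d-1)^2<2^{d-1}$, each base class has VC dimension at most $d-2$. Lemma 4.2 and Theorem 5.1 give the lower bound. The upper bound follows from Theorem 2.3(a) and $d^*<2^{d+1}$. ∎

**Proof of Theorem 2.4(b).** Put $b=\lfloor d/2\rfloor-5$ and lift all $\mathcal Q(b,n)$ with $n\le2^{d/2}$. Each base class has $8n2^b\le2^{d-2}$ members, so the lift has VC dimension at most $d$.

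Given $2^{-d/4}\le\rho\le\rho_0$, choose $n=\lfloor(2\cdot10^6\rho)^{-2}\rfloor$. Then $n\le2^{d/2}$, and $n\ge3\cdot10^5$ for a sufficiently small universal $\rho_0$. Theorem 5.2 gives the result. ∎
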